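\documentclass[12pt]{amsart}
\usepackage{times,amssymb}
\usepackage{enumerate}

\parskip=\smallskipamount

\newtheorem{Thm}{Theorem}
\newtheorem{Prop}[Thm]{Proposition}
\newtheorem{Lemma}[Thm]{Lemma}

\theoremstyle{definition}
\newtheorem{Remark}[Thm]{Remark}
\newtheorem{Example}[Thm]{Example}

\newcommand{\abs}[1]{\left\vert#1\right\vert}
\newcommand{\eps}{\varepsilon}
\newcommand{\set}[1]{\left\{#1\right\}}
\newcommand{\mf}[1]{\mathbb{#1}}
\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\norm}[1]{\left\|{#1}\right\|}
\newcommand{\ip}[2]{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\re}{Re}
\newcommand{\Exp}[1]{\E\left[ #1 \right]}
\renewcommand{\Pr}[1]{P\left( #1 \right)}
\newcommand{\tmix}{t_{\mathrm{mix}}}

\title{Equidistribution of permuted products of unitaries}
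\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let unitary operators $U_1, \ldots, U_n$ be multiplied in a uniformly random order, and let $\mc{V} = \inf_{\norm{v} = 1} \sum_i \dist(U_i v, \mf{C} v)^2$. For $d \times d$ matrices, the expected product has norm at most $\exp(-\mc{V}/2 + \pi \sqrt{\mc{V} \log d})$. In a tracial von Neumann algebra, its $2$-norm is at most $\exp(-c \mc{V}^2/n)$. The constant $1/2$ and the power $2$ are optimal. It follows that in a finite group $G$, the permuted product of $n$ elements with spectral gap $\gamma$ is nearly uniform on a coset of the commutator subgroup once $n \gamma$ is a large multiple of $\log \abs{G}$. In a nonabelian finite simple group, it suffices that $n$ be a large multiple of the uniform mixing time. In an infinite group, no value has probability above $e^{-c n \gamma^2}$. For a triangular array in a compact metrizable group, the process of permuted partial products equidistributes if and only if the product of $n$ independent samples does. For exponentials of small elements of $\mathfrak{su}(d)$ with bounded sum, we make this criterion explicit.
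\end{abstract}

\maketitle

\section{Introduction}

Let $\set{A_{i,n} : 1 \leq i \leq n}$ be a triangular array of matrices with row averages tending to $A$. Throughout, $\sigma$ is a uniformly random element of the symmetric group $S(n)$. Anshelevich and Nguyen \cite{AN} proved that if the norms grow slowly enough, then
\[
\prod_{i=1}^{[tn]} e^{A_{\sigma(i),n}/n} \rightarrow e^{tA}
\]
in probability, so that nearly all orderings give nearly the same product. We ask what a random ordering does when the growth restriction is removed. Since each factor is fixed and is used exactly once, any randomness in the full product has to come from noncommutativity. For unitary factors, this source of randomness turns out to be strong enough to give analogs of several basic theorems on random walks: spectral bounds on mixing, Kesten's exponential decay \cite{Kesten}, and Kawada-It\^o equidistribution \cite{KI}.

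There is an obvious obstruction, since on a common eigenvector the order has no effect. For contractions $T_1, \ldots, T_n$ on a complex Hilbert space, denote
\[
\mc{V} = \mc{V}(T_1, \ldots, T_n) = \inf_{\norm{v} = 1} \sum_{i=1}^n \left( 1 - \abs{\ip{T_i v}{v}}^2 \right).
\]
If $T_i$ is unitary, the $i$'th term equals $\dist(T_i v, \mf{C} v)^2$. The two main results say that away from this obstruction, the average over all orderings is exponentially small.

\begin{Thm}
\label{Thm:Matrix}
For any contractions $T_1, \ldots, T_n \in M_d(\mf{C})$, in the operator norm,
\[
\norm{\Exp{\prod_{i=1}^n T_{\sigma(i)}}} \leq \exp \left( - \frac{\mc{V}}{2} + \pi \sqrt{\mc{V} \log d} \right) \leq d^{10} e^{-\mc{V}/4}.
\]
\end{Thm}

The constant $1/2$ is optimal already for $2 \times 2$ unitaries, and there may be no decay at all while $\mc{V}$ is of order $\log d$ (Example~\ref{Ex:Matrix}). In the $2$-norm, the dimension can be removed.

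\begin{Thm}
\label{Thm:vN}
There is an absolute constant $c > 0$ with the following property. Let $\mc{M}$ be a von Neumann algebra with a faithful normal tracial state $\tau$, acting on $L^2(\mc{M}, \tau)$. For any unitaries $U_1, \ldots, U_n \in \mc{M}$,
\[
\norm{\Exp{\prod_{i=1}^n U_{\sigma(i)}}}_2 \leq \exp \left( - c \, \frac{\mc{V}^2}{n} \right).
\]
\end{Thm}

This is sharp up to the value of $c$ (Example~\ref{Ex:vN}).

Now let $g_1, \ldots, g_n$ be elements of a nontrivial discrete group $G$, with repetitions allowed, and let $\nu = \frac{1}{2n} \sum_i (\delta_{g_i} + \delta_{g_i^{-1}})$. Let $\lambda$ be the left regular representation. The \emph{spectral gap} $\gamma$ is the bottom of the spectrum of $1 - \lambda(\nu)$ on $\ell^2(G)$, where for finite $G$ we restrict to the orthogonal complement of the constants. For finite $G$, the \emph{uniform mixing time} $\tmix$ is the least $t$ for which the law $p_t = e^{-t} \sum_k \frac{t^k}{k!} \nu^{*k}$ of the continuous time random walk satisfies $\abs{G} \max_g p_t(g) \leq 4/3$. All orderings have products in the same coset of the commutator subgroup $G'$.

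\begin{Thm}
\label{Thm:Discrete}
Let $Z = g_{\sigma(1)} \cdots g_{\sigma(n)}$ and $g \in g_1 \cdots g_n G'$. There are absolute constants $c, C > 0$ such that the following hold.
\begin{enumerate}[\rm (a)]
\item If $G$ is finite, then
\[
\bigl| \abs{G'} \Pr{Z = g} - 1 \bigr| \leq \abs{G}^6 e^{-n \gamma / 8}.
\]
\item If $G$ is a nonabelian finite simple group or a finite symmetric group, and $n \geq 112 \, \tmix$, then
\[
\bigl| \abs{G'} \Pr{Z = g} - 1 \bigr| \leq C \, 2^{-n / (8 \tmix)}.
\]
\item If $G$ is infinite, then $\Pr{Z = g} \leq e^{-c n \gamma^2}$.
\end{enumerate}
\end{Thm}

Finally, we return to triangular arrays. Let $G$ be a compact metrizable group, $G'$ the closure of its commutator subgroup, and $\set{g_{i,n}} \subseteq G$. Denote
\[
Z_n(t) = \prod_{i=1}^{[tn]} g_{\sigma(i),n}, \qquad z_n = \prod_{i=1}^n g_{i,n}, \qquad \mu_n = \frac{1}{n} \sum_{i=1}^n \delta_{g_{i,n}}.
\]
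We say that the permuted products \emph{equidistribute} if for all $k \geq 1$ and all $0 < t_1 < \ldots < t_{k-1} < 1$, the law of
\[
\bigl( Z_n(t_1), \ldots, Z_n(t_{k-1}), Z_n(1) z_n^{-1} \bigr)
\]
converges weakly to the Haar measure of $G^{k-1} \times G'$.

\begin{Thm}
\label{Thm:Compact}
\
\begin{enumerate}[\rm (a)]
\item For any array in a compact metrizable group $G$, the permuted products equidistribute if and only if $\mu_n^{*n}$ converges weakly to the Haar measure of $G$.
\item Let $G = SU(d)$ with $d \geq 2$ fixed, and $g_{i,n} = e^{A_{i,n}/n}$ with $A_{i,n} \in \mathfrak{su}(d)$. Suppose that the row averages of $\set{A_{i,n}}$ are bounded and $\max_i \norm{A_{i,n}} = o(n)$. Then the permuted products equidistribute if and only if
\[
R_n = \frac{1}{n^2} \min_{\mathfrak{h}} \sum_{i=1}^n \dist(A_{i,n}, \mathfrak{h})^2 \rightarrow \infty,
\]
where $\mathfrak{h}$ runs over the proper Lie subalgebras of $\mathfrak{su}(d)$, and the distance is in the Hilbert-Schmidt norm.
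\end{enumerate}
\end{Thm}

Here are some special cases.

\begin{Example}
Let $B_1, B_2$ generate the Lie algebra $\mathfrak{su}(d)$. Fill the $n$'th row with $[n/4]$ copies of each of $\pm L_n B_1$, $\pm L_n B_2$, and with zeros, where $0 < L_n = o(n)$. The proper subalgebras form a compact set, so $R_n$ is of order $L_n^2/n$. Thus as soon as $L_n / \sqrt{n} \rightarrow \infty$, the permuted product of exponentials converges in law to a Haar distributed matrix, although every row average is zero.
\end{Example}

\begin{Example}
If $g_1, \ldots, g_n$ lists every element of a finite group once, then $\gamma = 1$, and the relative error in Theorem~\ref{Thm:Discrete}(a) is at most $\abs{G}^6 e^{-\abs{G}/8}$. For large groups, this is a quantitative form of the theorem of D\'enes and Hermann \cite{DH} that these products fill a coset of $G'$.

Next, let $g_1, \ldots, g_n \in S(N)$ be the transpositions given by the edges of a connected $D$-regular graph on $N$ vertices, whose lazy random walk has mixing time $T$. By \cite[Theorem~1]{AK} and the $\ell^2$ estimate of \cite{DS}, $\tmix / n = O(T \log N / D)$. So if $D / (T \log N) \rightarrow \infty$, using every edge once in a random order gives an asymptotically uniform permutation of the appropriate sign. This covers all expanders with $D / \log^2 N \rightarrow \infty$.
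\end{Example}

To prove Theorem~\ref{Thm:Matrix}, we keep each factor with probability $t$, and differentiate in $t$ the mean square of the averaged product. The result is the quadratic form of an operator coupling $\mf{C}^d$ to $n$ copies of $\mf{C}^2$ (Proposition~\ref{Prop:Derivative}). We bound this operator below by measuring the copies one at a time, using the fact that the entropy on $\mf{C}^d$ can drop by at most $\log d$ in total. In Theorem~\ref{Thm:vN} no such entropy bound is available. Instead, we use the trace to build a vector on which each $U_i$ can be measured many times. Theorem~\ref{Thm:Compact} rests on a separate entropy estimate, Lemma~\ref{Lemma:Switching}.

\begin{Remark}[Literature review]
The articles \cite{AP,AN} concern the regime in which permuted products concentrate; for products of independent matrices in that regime, see \cite{HNTW}. Averages over all orderings of \emph{positive} matrices are the subject of the conjecture of Recht and R\'e \cite{RR}, which is false in general \cite{LL} and true very close to the identity \cite{Peng}. There the comparison is with the norm of the arithmetic mean. For unitaries that norm gives no upper bound, as scalars show. For anticoncentration of products of \emph{independent} group elements, see \cite{TV,BB}.

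If the list has only $r$ distinct entries, one can extract the average over orderings as a Fourier coefficient of a power of a linear combination of these entries. This standard argument loses a factor of up to $(n+1)^r$, which is subexponential in the range $r = o(n / \log n)$ that also appears in \cite{AN}. For $n$ distinct entries the loss is $n^n/n!$, which is roughly $e^n$, whereas $\mc{V} \leq n$. Our results do not depend on $r$, and we know of no earlier estimates of this kind.

Several ideas in the proofs are borrowed. Measuring subsystems in order to approximate a quantum state by product states is the method of Brand\~ao and Harrow \cite{BH}, who follow \cite{RT}. Their errors are small relative to the number of terms, while we need an error which is small relative to $\mc{V}$. Lemma~\ref{Lemma:Commutator} combines the inequality of Araki and Yamagami \cite{AY}, the dual of a completely positive map \cite{Petz}, and Ball's proof that Hilbert space has Markov type $2$ \cite{Ball}. Lemma~\ref{Lemma:Switching} is a matrix version of the streaming switching lemma from cryptography. It follows the relative entropy approach of \cite{SOS}, together with a coupling that goes back to \cite{Hoeffding}. Interchanging segments of a word, as in the proof of Theorem~\ref{Thm:Compact}, was used for nilpotent groups by Diaconis and Hough \cite{DiH}.
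\end{Remark}

\begin{Remark}
Theorem~\ref{Thm:Discrete}(c) applies to arbitrary invertible matrices, through the abstract group they generate. We do not study the growth of norms of such products. Nor do we describe the limit laws which lie between convergence to $e^{tA}$ and equidistribution.
\end{Remark}

Section~\ref{Sec:Matrix} develops the tools common to the two main inequalities and proves the first one. Section~\ref{Sec:vN} proves the second. Each ends with examples on sharpness. The results on groups are proved in Section~\ref{Sec:Groups}.

\section{Matrix algebra results}
\label{Sec:Matrix}

\begin{Remark}[Setup]
Let $T_1, \ldots, T_n$ be contractions on a Hilbert space $\mc{H}$, for now of any dimension. For $I \subseteq \set{1, \ldots, n}$, let $\Pi_I$ be the average of the products of $\set{T_i : i \in I}$ over all orderings, with $\Pi_\emptyset = 1$. Sorting the orderings by their first factor gives
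\begin{equation}
\label{Eq:Recursion}
\abs{I} \Pi_I = \sum_{i \in I} T_i \, \Pi_{I \setminus \set{i}}.
\end{equation}
Fix $0 < t < 1$ and let $s = \sqrt{t(1-t)}$. For a contraction $T$, define a positive operator on $\mc{H} \otimes \mf{C}^2$ by
\[
h(T) = \begin{pmatrix} 1/(1-t) & -T^*/s \\ -T/s & 1/t \end{pmatrix}.
\]
Thus for $\xi = (\xi_0, \xi_1)$,
\begin{equation}
\label{Eq:Form}
\ip{h(T) \xi}{\xi} = \frac{\norm{\xi_0}^2}{1-t} + \frac{\norm{\xi_1}^2}{t} - \frac{2}{s} \re \ip{T \xi_0}{\xi_1}.
\end{equation}
We call a tensor factor $\mf{C}^2$ a \emph{qubit}, and extend operators by the identity on the factors where they do not act. The space $(\mf{C}^2)^{\otimes n}$ has a basis $\set{\delta_I}$ indexed by subsets, with the $i$'th qubit recording whether $i \in I$. Let $h_i$ be $h(T_i)$ acting on $\mc{H}$ and the $i$'th qubit.

A unit vector $\xi$ in the tensor product of $\mc{H}$ with finitely many qubits has a \emph{density} $\rho$ on $\mc{H}$, defined by $\tr(\rho B) = \ip{B \xi}{\xi}$ for operators $B$ on $\mc{H}$. Denote
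\[
H(\rho) = - \tr (\rho \log \rho), \qquad e_T(\rho) = 1 - \abs{\tr (\rho T)}^2, \qquad e_i = e_{T_i}.
\]
Each $e_i$ is concave, and $\rho$ is a convex combination of rank one projections. Therefore
\begin{equation}
\label{Eq:Concave}
\sum_{i=1}^n e_i(\rho) \geq \mc{V}.
\end{equation}
Let $X_1 = \left(\begin{smallmatrix} 0 & 1 \\ 1 & 0 \end{smallmatrix}\right)$ and $X_2 = \left(\begin{smallmatrix} 0 & -\mathrm{i} \\ \mathrm{i} & 0 \end{smallmatrix}\right)$. To \emph{measure} $X_k$ on a given qubit means to choose $x = \pm 1$ with probability $\norm{P_x \xi}^2$, where $P_x = (1 + x X_k)/2$, and to replace $\xi$ with $\xi' = P_x \xi / \norm{P_x \xi}$. If $B$ does not act on this qubit, then
\begin{equation}
\label{Eq:Martingale}
\E \ip{B \xi'}{\xi'} = \ip{B \xi}{\xi}.
\end{equation}
In particular, the density $\rho'$ of $\xi'$ satisfies $\E \rho' = \rho$. By concavity, the expectation of each $e_i$ is nonincreasing along any sequence of measurements, even if each is chosen according to the earlier outcomes.

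The standard entropy inequalities used below can be found in \cite{Wilde}.
\end{Remark}

\begin{Prop}
\label{Prop:Derivative}
For a unit vector $v \in \mc{H}$, let
\[
\Psi_t = \sum_I \sqrt{t^{\abs{I}} (1-t)^{n - \abs{I}}} \ \Pi_I v \otimes \delta_I, \qquad F(t) = \norm{\Psi_t}^2.
\]
Then $F(0) = 1$, $F(1) = \norm{\Exp{\prod_i T_{\sigma(i)}} v}^2$, and for $0 < t < 1$ we have $F(t) > 0$ and
\[
- F'(t) = \sum_{i=1}^n \ip{h_i \Psi_t}{\Psi_t}.
\]
\end{Prop}

\begin{proof}
The values at the endpoints are clear, and the term $I = \emptyset$ gives positivity. Write $\psi_I = \Pi_I v$ and $q_I = t^{\abs{I}} (1-t)^{n - 1 - \abs{I}}$. Differentiating the weights, as in the Margulis-Russo formula,
\[
F'(t) = \sum_{i=1}^n \sum_{I \not\ni i} q_I \left( \norm{\psi_{I \cup \set{i}}}^2 - \norm{\psi_I}^2 \right).
\]
On the other hand, by \eqref{Eq:Form},
\[
\ip{h_i \Psi_t}{\Psi_t} = \sum_{I \not\ni i} q_I \left( \norm{\psi_I}^2 + \norm{\psi_{I \cup \set{i}}}^2 - 2 \re \ip{T_i \psi_I}{\psi_{I \cup \set{i}}} \right).
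\]
Sum over $i$, and group the terms according to the set $I \cup \set{i}$. The weight $q_I$ is constant in each group, so by \eqref{Eq:Recursion},
\[
\sum_{i=1}^n \sum_{I \not\ni i} q_I \ip{T_i \psi_I}{\psi_{I \cup \set{i}}} = \sum_{i=1}^n \sum_{I \not\ni i} q_I \norm{\psi_{I \cup \set{i}}}^2.
\]
The identity follows.
\end{proof}

The next lemma says that $h(T)$ can be much smaller than $e_T(\rho)$ only if measuring the qubit reveals something about $\mc{H}$.

\begin{Lemma}
\label{Lemma:Measure}
Let $\xi$ be a unit vector with density $\rho$, let $T$ be a contraction, and let $h(T)$ act on $\mc{H}$ and one of the qubits.
\begin{enumerate}[\rm (a)]
\item If $\dim \mc{H} < \infty$, then measuring one of $X_1, X_2$ on this qubit produces a random density $\rho'$ with
\[
\ip{h(T) \xi}{\xi} \geq e_T(\rho) - \frac{2}{s} \sqrt{e_T(\rho)} \sqrt{H(\rho) - \E H(\rho')}.
\]
\item In any dimension, measuring one of $X_1, X_2$ produces $\rho'$ with
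\[
\ip{h(T) \xi}{\xi} \geq e_T(\rho) - \frac{2}{s} \sqrt{e_T(\rho) - \E e_T(\rho')}.
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
Write $T = B_1 + \mathrm{i} B_2$ with $B_1, B_2$ self-adjoint. The off-diagonal part of $h(T)$ is $-(B_1 \otimes X_1 + B_2 \otimes X_2)/s$. Denote $z = \tr(\rho T)$ and
\[
c_k = \ip{(B_k \otimes X_k) \xi}{\xi} - \ip{B_k \xi}{\xi} \ip{X_k \xi}{\xi}.
\]
Then $\ip{h(T) \xi}{\xi} = \ip{h(z) \xi}{\xi} - (c_1 + c_2)/s$. The positive $2 \times 2$ matrix $h(z)$ has trace $1/s^2$ and determinant $(1 - \abs{z}^2)/s^2$. Its least eigenvalue is at least the determinant divided by the trace. Hence
\begin{equation}
\label{Eq:Covariance}
\ip{h(T) \xi}{\xi} \geq e_T(\rho) - \frac{\abs{c_1} + \abs{c_2}}{s}.
\end{equation}
If we measure $X_k$, with outcome $x$, then $c_k = \Cov(\tr(\rho' B_k), x)$. Since $\Var x \leq 1$,
\[
c_k^2 \leq \Var \tr(\rho' B_k) \leq \E \abs{\tr (\rho' T)}^2 - \abs{z}^2 = e_T(\rho) - \E e_T(\rho').
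\]
Choosing the $k$ with the larger $\abs{c_k}$ proves (b).

For (a), let $\chi_k$ be the value of $H(\rho) - \E H(\rho')$ when $X_k$ is measured. Let $Y_k$ be a random variable whose conditional law given $x$ is the spectral distribution of $B_k$ with respect to $\rho'$. Holevo's bound states that the mutual information $\mc{I}(x ; Y_k)$ is at most $\chi_k$. By the Cauchy-Schwarz and Pinsker inequalities,
\[
\begin{split}
c_k^2 = \Cov(Y_k, x)^2
& \leq \Var(Y_k) \, \Exp{ \bigl( \Exp{x \mid Y_k} - \E x \bigr)^2 } \\
& \leq 2 \Var(Y_k) \, \mc{I}(x ; Y_k) \leq 2 \Var(Y_k) \, \chi_k.
\end{split}
\]
Since $B_1^2 + B_2^2 = (T^* T + T T^*)/2 \leq 1$, we have $\Var Y_1 + \Var Y_2 \leq e_T(\rho)$. Therefore $\abs{c_1} + \abs{c_2} \leq 2 \sqrt{e_T(\rho) \max(\chi_1, \chi_2)}$. Choose the $k$ with the larger $\chi_k$ and use \eqref{Eq:Covariance}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Matrix}]
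Fix $t$ and a unit vector $\xi \in \mf{C}^d \otimes (\mf{C}^2)^{\otimes n}$. Measure the qubits $1, \ldots, n$ in turn, at step $i$ applying Lemma~\ref{Lemma:Measure}(a) to $T_i$ and the current vector. Let $\rho_0, \ldots, \rho_n$ be the successive densities. The operator $h_i$ does not act on the first $i - 1$ qubits. So by \eqref{Eq:Martingale}, the lemma, and the Cauchy-Schwarz inequality,
\[
\ip{h_i \xi}{\xi} \geq \E e_i(\rho_{i-1}) - \frac{2}{s} \sqrt{\E e_i(\rho_{i-1})} \sqrt{\E H(\rho_{i-1}) - \E H(\rho_i)}.
\]
The entropy differences add up to at most $\log d$. Denoting $W = \sum_i \E e_i(\rho_{i-1})$ and $a = \frac{2}{s} \sqrt{\log d}$, we obtain
\[
\sum_{i=1}^n \ip{h_i \xi}{\xi} \geq W - a \sqrt{W}.
\]
Also, $W \geq \sum_i \E e_i(\rho_n) \geq \mc{V}$ by \eqref{Eq:Concave}. It follows that
\[
\sum_{i=1}^n h_i \geq \mc{V} - a \sqrt{\mc{V}}.
\]
Indeed, for $\mc{V} \geq a^2$ we use that $w - a \sqrt{w}$ increases on $[a^2, \infty)$, and for $\mc{V} < a^2$ that $h_i \geq 0$. By Proposition~\ref{Prop:Derivative},
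\[
\frac{F'(t)}{F(t)} \leq - \mc{V} + \frac{2 \sqrt{\mc{V} \log d}}{\sqrt{t(1-t)}}.
\]
Integrating over $(0,1)$ gives $F(1) \leq \exp(-\mc{V} + 2 \pi \sqrt{\mc{V} \log d})$ for every unit vector $v$. This is the first inequality. The second follows from $\pi \sqrt{\mc{V} \log d} \leq \mc{V}/4 + \pi^2 \log d$.
\end{proof}

\begin{Example}
\label{Ex:Matrix}
Fix $0 < \theta < \pi/4$, let $n = 2m$, and take $m$ copies of each of the unitaries $U_\pm = \cos \theta \, X_1 \pm \sin \theta \, X_2$. The pair $(\ip{X_1 v}{v}, \ip{X_2 v}{v})$ ranges over the unit disk, so $\mc{V} = n \sin^2 \theta$. Also $(x U_+ + y U_-)^2 = x^2 + y^2 + 2 x y \cos 2\theta$. Extracting the coefficient of $x^m y^m$ from the $m$'th power, the expected product is the scalar
\[
\binom{2m}{m}^{-1} \frac{1}{2 \pi} \int_0^{2 \pi} (2 \cos u + 2 \cos 2 \theta)^m \,du = (\cos \theta)^{n + o(n)}.
\]
Since $\log \cos \theta / \sin^2 \theta \rightarrow -1/2$ as $\theta \rightarrow 0$, the constant $1/2$ cannot be increased.

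Next, let $U, V \in SO(3)$ have no common eigenvector in $\mf{C}^3$. The rotation $U^{-1} V^{-1} U V$ fixes a unit vector $v$, so $U V v = V U v$. Let one copy of $U$ and one copy of $V$ act on each factor of $(\mf{C}^3)^{\otimes k}$. By \eqref{Eq:Concave}, these $2k$ unitaries have $\mc{V} = k \mc{V}(U,V)$, a fixed positive multiple of $\log d$. But their expected product $\left( \frac{UV + VU}{2} \right)^{\otimes k}$ has norm $1$.
\end{Example}

\section{Von Neumann algebra results}
\label{Sec:vN}

In this section $1/4 \leq t \leq 3/4$. We begin with a substitute for the entropy argument, which applies when each operator is coupled to many qubits.

\begin{Prop}
\label{Prop:Copies}
Let $\Xi$ be a unit vector in the tensor product of $\mc{H}$ with finitely many qubits, of which $nm$ are labeled $(i,j)$, $1 \leq i \leq n$, $1 \leq j \leq m$. Let $h_{ij}$ be $h(T_i)$ acting on $\mc{H}$ and the qubit $(i,j)$. If $\ip{h_{ij} \Xi}{\Xi} \leq \eta_i$ for all $i, j$, then
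\[
\mc{V} \leq \frac{22 n}{m} + \sum_{i=1}^n \eta_i.
\]
\end{Prop}

\begin{proof}
Measure the labeled qubits in lexicographic order, using Lemma~\ref{Lemma:Measure}(b) for $T_i$ at the qubit $(i,j)$. Fix $i$. Let $u_{j-1}$ and $u_j$ be the expectations of $e_i$ just before and just after the qubit $(i,j)$ is measured. By \eqref{Eq:Martingale}, the lemma, and Jensen's inequality,
\[
\eta_i \geq u_{j-1} - \frac{2}{s} \sqrt{u_{j-1} - u_j}.
\]
Suppose that $u_m > \eta_i$. Then the numbers $y_j = u_j - \eta_i$ are positive and nonincreasing, and
\[
\frac{1}{y_j} - \frac{1}{y_{j-1}} \geq \frac{y_{j-1} - y_j}{y_{j-1}^2} \geq \frac{s^2}{4} \geq \frac{1}{22}.
\]
So in every case $u_m \leq \eta_i + 22/m$. Later measurements do not increase the expectation of $e_i$. Sum over $i$, and apply \eqref{Eq:Concave} to the final density.
\end{proof}

A \emph{column} is a finite family $a = (a_I)$ of elements of $\mc{M}$, with $\norm{a}_2^2 = \sum_I \tau(a_I^* a_I)$. Elements of $\mc{M}$ multiply columns entrywise, on either side. The product of two columns is the column of all products of their entries. We call $a$ \emph{isometric} if $\sum_I a_I^* a_I = 1$. Left multiplication by an isometric column preserves $\norm{\cdot}_2$, and so does right multiplication by the column of its adjoints.

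\begin{Lemma}
\label{Lemma:Commutator}
Let $\norm{a}_2 = 1$, and suppose that $\alpha = (\sum_I a_I a_I^*)^{1/2}$ and $\beta = (\sum_I a_I^* a_I)^{1/2}$ are invertible. Then the column $w$ with the entries
\[
w_{IJ} = a_I \beta^{-1} a_J^* \alpha^{-1}
\]
is isometric, and
\begin{equation}
\label{Eq:Stationary}
\sum_J w_{IJ} \, \alpha^2 \, w_{I'J}^* = a_I a_{I'}^*, \qquad \sum_{I,J} w_{IJ} \, \alpha^2 \, w_{IJ}^* = \alpha^2.
\end{equation}
If $U \in \mc{M}$ is unitary and $\norm{[U, a]}_2 \leq \delta$, then for all $m \geq 0$,
\[
\norm{[U, w^m] \, \alpha}_2 \leq 6 \sqrt{m} \, \delta.
\]
\end{Lemma}

\begin{proof}
The isometry property and \eqref{Eq:Stationary} follow by substitution. For the last claim we may assume that $m \geq 1$. Note that $\norm{[U, x^*]}_2 = \norm{[U,x]}_2$ for $x \in \mc{M}$.

Consider the self-adjoint matrix $D = \left(\begin{smallmatrix} 0 & a^* \\ a & 0 \end{smallmatrix}\right)$ over $\mc{M}$, with the unnormalized matrix trace and with $U$ acting diagonally. Left and right multiplications by $D$ are commuting self-adjoint operators on $L^2$. So by the spectral theorem, $\norm{[U, \abs{D}]}_2 \leq \norm{[U, D]}_2 \leq \sqrt{2} \delta$. The upper left corner of $\abs{D}$ is $\beta$. Applying the same argument to the column $(a_I^*)$, we get
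\begin{equation}
\label{Eq:AY}
\norm{[U, \beta]}_2 \leq \sqrt{2} \delta, \qquad \norm{[U, \alpha]}_2 \leq \sqrt{2} \delta.
\end{equation}
The column $a \beta^{-1}$ is isometric, and
\[
[U, w_{IJ} \alpha] = [U, a_I] \beta^{-1} a_J^* - a_I \beta^{-1} [U, \beta] \beta^{-1} a_J^* + a_I \beta^{-1} [U, a_J^*].
\]
Hence $\norm{[U, w \alpha]}_2 \leq (2 + \sqrt{2}) \delta \leq 4 \delta$.

Define a unital completely positive map and an inner product on $\mc{M}$ by
\[
\Theta(x) = \sum_{I,J} w_{IJ}^* \, x \, w_{IJ}, \qquad (x,y)_\alpha = \tau(\alpha x \alpha y^*).
\]
The corresponding norm satisfies $\norm{x}_\alpha \leq \norm{x}$, since $\tau(\alpha^2) = 1$. The elements $z_{IJ} = w_{IJ} \alpha$ satisfy $z_{IJ}^* = z_{JI}$, and so
\[
(\Theta x, y)_\alpha = \sum_{I,J} \tau(z_{IJ}^* \, x \, z_{IJ} \, y^*) = \sum_{I,J} \tau(z_{IJ} \, x \, z_{IJ}^* \, y^*) = (x, \Theta y)_\alpha.
\]
By repeated use of the Cauchy-Schwarz inequality,
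\[
\norm{\Theta x}_\alpha \leq \norm{x}_\alpha^{1 - 2^{-k}} \bigl\| \Theta^{2^k} x \bigr\|_\alpha^{2^{-k}} \leq \norm{x}_\alpha^{1 - 2^{-k}} \norm{x}^{2^{-k}}.
\]
Letting $k \rightarrow \infty$, we see that $\Theta$ extends to a self-adjoint contraction on the completion. Its spectral measure at the vector $U$ has mass at most $1$, and $1 - u^m \leq m (1 - u)$ for $-1 \leq u \leq 1$. Therefore
\[
\norm{[U, w^m \alpha]}_2^2 = 2 - 2 (\Theta^m U, U)_\alpha \leq m \bigl( 2 - 2 (\Theta U, U)_\alpha \bigr) = m \norm{[U, w \alpha]}_2^2 \leq 16 m \delta^2.
\]
Finally, $[U, w^m] \alpha = [U, w^m \alpha] - w^m [U, \alpha]$, and we use \eqref{Eq:AY}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:vN}]
Apply Proposition~\ref{Prop:Derivative} with $\mc{H} = L^2(\mc{M}, \tau)$, $T_i = U_i$, and $v = 1$. Fix $t \in [1/4, 3/4]$, and denote $K = -F'(t)/F(t)$. Regard $a = \Psi_t / \sqrt{F(t)}$ as a column indexed by subsets. Its entry $a_\emptyset$ is a positive scalar, so $\alpha$ and $\beta$ are invertible.

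We first show that $a$ nearly commutes with the $U_i$. For a unitary $U$, formula \eqref{Eq:Form} becomes
\begin{equation}
\label{Eq:Square}
\ip{h(U) \xi}{\xi} = \norm{b \xi}^2, \qquad b \xi = \frac{\xi_1}{\sqrt{t}} - \frac{U \xi_0}{\sqrt{1-t}}.
\end{equation}
Split $a = (\sqrt{1-t} \, x, \sqrt{t} \, y)$ according to the $i$'th qubit, and denote
\[
l_i = \norm{y - U_i x}_2, \qquad r_i = \norm{y - x U_i}_2, \qquad \delta_i = l_i + r_i.
\]
Proposition~\ref{Prop:Derivative} says that $\sum_i l_i^2 = K$. We may also apply it to the operators of right multiplication by $U_i$. The average over all orderings is unchanged by reversal, so this gives the same vector $\Psi_t$, and $\sum_i r_i^2 = K$. Both $[U_i, x]$ and $[U_i, y] = U_i (y - x U_i) - (y - U_i x) U_i$ have $2$-norm at most $\delta_i$. Thus
\[
\norm{[U_i, a]}_2 \leq \delta_i, \qquad \sum_{i=1}^n \delta_i^2 \leq 4 K.
\]

Let $w$ be as in Lemma~\ref{Lemma:Commutator}, and $m \geq 1$. The column $\Xi = w^m \alpha$, with the entries $w_{I_m J_m} \cdots w_{I_1 J_1} \alpha$, is a unit vector in $\mc{H} \otimes (\mf{C}^2)^{\otimes 2nm}$. Give the label $(i,j)$ to the qubit which records whether $i \in I_j$, and let $b_{ij}$ be the operator in \eqref{Eq:Square} for this qubit and $U_i$.

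Write $\Xi = w^{m-j} \xi$, where $\xi = w^j \alpha$. By \eqref{Eq:Stationary}, the vector $\xi$ defines the same state on the tensor product of $\mc{M}$ with the matrices in the index $I_j$ as $a$ does in the index $I$. In particular,
\[
\norm{b_{ij} \xi} = l_i, \qquad \norm{[U_i, w^{m-j}] \, \xi}_2 = \norm{[U_i, w^{m-j}] \, \alpha}_2 \leq 6 \sqrt{m} \, \delta_i.
\]
Let $\xi_0$ consist of the entries of $\xi$ with $i \notin I_j$. Then
\[
b_{ij} \Xi = w^{m-j} \, b_{ij} \xi - \frac{1}{\sqrt{1-t}} \, [U_i, w^{m-j}] \, \xi_0,
\]
so $\norm{b_{ij} \Xi} \leq 13 \sqrt{m} \, \delta_i$. Proposition~\ref{Prop:Copies} now gives
\[
\mc{V} \leq \frac{22 n}{m} + 676 \, m K.
\]
We may assume that $\mc{V} > 0$. Take $m = \lceil 44 n / \mc{V} \rceil$, which is at most $45 n / \mc{V}$ since $\mc{V} \leq n$. We obtain $-F'(t)/F(t) \geq 10^{-5} \, \mc{V}^2 / n$ for all $t \in [1/4, 3/4]$. Since $F$ is nonincreasing on $[0,1]$, the theorem follows with $c = 10^{-5}/4$.
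\end{proof}

\begin{Example}
\label{Ex:vN}
Let $U, V$ be the $q \times q$ clock and shift matrices, so that $UV = \zeta VU$ with $\zeta = e^{2 \pi \mathrm{i}/q}$. Let $q \geq 6$, so that $\kappa = \abs{1 - \zeta} \leq 1$. For a unit vector $v$, denote $x = \ip{Uv}{v}$, $y = \ip{Vv}{v}$, and $f = 2 - \abs{x}^2 - \abs{y}^2$. By the Cauchy-Schwarz inequality, both $\ip{UVv}{v}$ and $\ip{VUv}{v}$ are within $f/2$ of $xy$. Hence $f \geq \kappa \abs{xy} \geq \kappa (1 - f)$, and so $\mc{V}(U,V) \geq \kappa/3$.

Place such a pair on each of $k$ tensor factors, and use the normalized trace. Then $n = 2k$, $\mc{V} \geq k \kappa / 3$, and the expected product has $2$-norm
\[
(1 - \kappa^2/4)^{k/2} \geq e^{-k \kappa^2/4} \geq e^{-5 \mc{V}^2/n}.
\]
Comparison with Theorem~\ref{Thm:vN} shows that $\mc{V}/n$ is of order $1/q$, and so can be arbitrarily small. Thus the power $2$ in $n (\mc{V}/n)^2$ cannot be lowered.
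\end{Example}

\section{Group results}
\label{Sec:Groups}

\begin{proof}[Proof of Theorem~\ref{Thm:Discrete}]
Let $G$ be finite. For an irreducible unitary representation $\phi$, let $d_\phi$ be its dimension and $\mc{V}_\phi = \mc{V}(\phi(g_1), \ldots, \phi(g_n))$. In the inversion formula
\[
\Pr{Z = g} = \frac{1}{\abs{G}} \sum_\phi d_\phi \tr \bigl( \phi(g)^* \E \phi(Z) \bigr),
\]
the one-dimensional representations contribute exactly $1/\abs{G'}$. So by Theorem~\ref{Thm:Matrix},
\begin{equation}
\label{Eq:Fourier}
\bigl| \abs{G'} \Pr{Z = g} - 1 \bigr| \leq \sum_{d_\phi \geq 2} d_\phi^{12} \, e^{-\mc{V}_\phi/4}.
\end{equation}
Let $d_\phi \geq 2$, let $v$ attain the infimum in $\mc{V}_\phi$, and let $Q$ be the projection onto $\mf{C} v$. The group acts by conjugation on $d_\phi \times d_\phi$ matrices with the Hilbert-Schmidt inner product. If $L$ is the image of $\delta_1 - \nu$ under this representation, then $\ip{LQ}{Q} = \mc{V}_\phi/n$.

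The invariant matrices are the scalars, and the component of $Q$ orthogonal to them has squared norm $1 - 1/d_\phi \geq 1/2$. So $\mc{V}_\phi \geq n \gamma / 2$. Since $\sum_\phi d_\phi^2 = \abs{G}$, part (a) follows from \eqref{Eq:Fourier}.

For (b), let $t = \tmix$. By Jensen's inequality and the orthogonality relations,
\[
e^{-t \mc{V}_\phi/n} \leq \ip{e^{-tL} Q}{Q} = \sum_{x \in G} p_t(x) \abs{\ip{\phi(x) v}{v}}^2 \leq \frac{4}{3 d_\phi} \leq d_\phi^{-1/2}.
\]
Since $n/(8t) \geq 14$, the sum in \eqref{Eq:Fourier} is at most
\[
\sum_{d_\phi \geq 2} d_\phi^{12 - n/(8t)} \leq 2^{14 - n/(8t)} \sum_\phi d_\phi^{-2}.
\]
Liebeck and Shalev proved that as $\abs{G} \rightarrow \infty$, the last sum tends to $2$ for symmetric groups \cite{LS1} and to $1$ for nonabelian finite simple groups \cite{LS2}. (The latter result uses the classification.) In particular it is bounded by an absolute constant.

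For (c), apply Theorem~\ref{Thm:vN} to the unitaries $\lambda(g_i)$ in the group von Neumann algebra. The $2$-norm of $\E \lambda(Z)$ is the $\ell^2$ norm of the law of $Z$. For a unit vector $v \in \ell^2(G)$ we have $\abs{\ip{\lambda(g_i) v}{v}}^2 \leq \ip{\lambda(g_i) \abs{v}}{\abs{v}}$, and therefore $\mc{V} \geq n \gamma$.
\end{proof}

For compact groups, we compare sampling with and without replacement. The samples themselves can be told apart after about $\sqrt{n}$ steps. A product of matrices of fixed size cannot tell them apart in expectation until a fixed fraction of the row has been used.

\begin{Lemma}
\label{Lemma:Switching}
Let $k < n$, and let $U^{(j)}_i$, for $1 \leq i \leq n$ and $1 \leq j \leq k$, be $d \times d$ unitary matrices. Then
\[
\norm{\Exp{\prod_{j=1}^k U^{(j)}_{\sigma(j)}} - \prod_{j=1}^k \left( \frac{1}{n} \sum_{i=1}^n U^{(j)}_i \right)} \leq \sqrt{\frac{2 k \log (2d)}{n - k}}.
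\]
\end{Lemma}

\begin{proof}
Taking adjoints, we may order both products from right to left. Denote their difference by $\Delta$. Fix a unit vector $v \in \mf{C}^d$, and let $W^{(j)}_i = 1 \oplus U^{(j)}_i$ on $\mf{C}^{2d}$. Let $\omega_j$ be the projection onto the unit vector
\[
W^{(j)}_{\sigma(j)} \cdots W^{(1)}_{\sigma(1)} (v \oplus v) / \sqrt{2}.
\]
Denote $\rho_j = \E \omega_j$ and $\rho_{j,i} = \Exp{\omega_j \mid \sigma(j+1) = i}$. Let $\tilde{\rho}_j$ be the analog of $\rho_j$ for independent uniform indices. With $W_i = W_i^{(j+1)}$,
\[
\rho_{j+1} = \frac{1}{n} \sum_{i=1}^n W_i \rho_{j,i} W_i^*, \qquad \tilde{\rho}_{j+1} = \frac{1}{n} \sum_{i=1}^n W_i \tilde{\rho}_j W_i^*.
\]
The relative entropy $D(\rho \| \tilde{\rho}) = \tr \rho (\log \rho - \log \tilde{\rho})$ is jointly convex and unitarily invariant. Therefore
\[
D(\rho_{j+1} \| \tilde{\rho}_{j+1}) \leq \frac{1}{n} \sum_{i=1}^n D(\rho_{j,i} \| \tilde{\rho}_j) = D(\rho_j \| \tilde{\rho}_j) + \chi(\sigma(j+1)),
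\]
where for a random variable $Y$ we write $\chi(Y) = H(\rho_j) - \E H(\Exp{\omega_j \mid Y})$. This is the mutual information between $Y$ and the system $\mf{C}^{2d}$. By the chain rule and strong subadditivity, for \emph{independent} $Y_1, \ldots, Y_\ell$,
\[
\sum_{r=1}^\ell \chi(Y_r) \leq \chi(Y_1, \ldots, Y_\ell) \leq \log (2d).
\]
Take $\ell = n - j$ independent uniform elements of $\set{1, \ldots, n}$, independent of $\sigma$. Replace their distinct values, in the order of first appearance, with $\sigma(j+1), \sigma(j+2), \ldots$. The resulting $Y_1, \ldots, Y_\ell$ are again independent and uniform, and each pair $(Y_r, \omega_j)$ has the law of $(\sigma(j+1), \omega_j)$. Hence $\chi(\sigma(j+1)) \leq \log(2d)/(n-j)$, and summing over $j$,
\[
D(\rho_k \| \tilde{\rho}_k) \leq \frac{k \log (2d)}{n - k}.
\]
The off-diagonal blocks of $\rho_k - \tilde{\rho}_k$ are $\frac{1}{2} (\Delta v) v^*$ and its adjoint. So by the quantum Pinsker inequality, $\norm{\Delta v} \leq \tr \abs{\rho_k - \tilde{\rho}_k} \leq \sqrt{2 D(\rho_k \| \tilde{\rho}_k)}$.
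\end{proof}

We will also use an elementary fact. If $B_n$ are $d \times d$ contractions with spectral radii $r(B_n)$, and $\eps > 0$, then
\begin{equation}
\label{Eq:Radius}
r(B_n)^n \rightarrow 0 \quad \Longleftrightarrow \quad B_n^{[\eps n]} \rightarrow 0.
\end{equation}
Indeed, under the first condition every limit point of $B_n^{[\eps n/d]}$ is nilpotent, so the $d$'th powers of these matrices tend to zero. The converse is clear.

\begin{proof}[Proof of Theorem~\ref{Thm:Compact}(a)]
The measures $\mu_n^{*n}$ converge to the Haar measure exactly when $\phi(\mu_n)^n \rightarrow 0$ for every nontrivial irreducible representation $\phi$. If the permuted products equidistribute, then $\E \phi(Z_n(t)) \rightarrow 0$ for $0 < t < 1$. So by Lemma~\ref{Lemma:Switching},
\[
\limsup_{n \rightarrow \infty} \norm{\phi(\mu_n)^n} \leq \limsup_{n \rightarrow \infty} \norm{\phi(\mu_n)^{[tn]}} \leq \sqrt{\frac{2 t \log (2 d_\phi)}{1-t}},
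\]
and we let $t \rightarrow 0$.

Conversely, suppose that $\mu_n^{*n}$ converges to the Haar measure. By \eqref{Eq:Radius}, so does $\mu_n^{*[\eps n]}$ for each $\eps > 0$. Fix $m$, and let $x_1, y_1, \ldots, x_m, y_m$ be the products of the permuted row over $2m$ disjoint intervals of length $[\eps n]$. Their joint law does not depend on the location of the intervals. We claim that for every continuous function $f$ on $G^{2m}$,
\begin{equation}
\label{Eq:Blocks}
\lim_{\eps \rightarrow 0} \limsup_{n \rightarrow \infty} \abs{\E f(x_1, y_1, \ldots, x_m, y_m) - \int_{G^{2m}} f} = 0.
\end{equation}
For a matrix coefficient of a tensor product of $2m$ irreducible representations, this follows from Lemma~\ref{Lemma:Switching}, with the elements of the $r$'th interval acting on the $r$'th tensor factor. The general case follows by the Peter-Weyl theorem.

Let $0 = t_0 < \ldots < t_k = 1$, and let $u_j = Z_n(t_{j-1})^{-1} Z_n(t_j)$ be the product over the $j$'th block. The point $(u_1, \ldots, u_{k-1}, u_k z_n^{-1})$ lies in the closed normal subgroup $G_0$ of $G^k$ consisting of the tuples with product in $G'$. Taking partial products carries the Haar measure of $G_0$ to that of $G^{k-1} \times G'$. The irreducible representations of $G^k$ with a nonzero $G_0$-fixed vector are trivial on $G_0$, and so have the form $\phi \otimes \cdots \otimes \phi$ with $d_\phi = 1$. Thus it suffices to show that
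\[
\Phi_n = \norm{\Exp{\phi_1(u_1) \otimes \cdots \otimes \phi_k(u_k)}} \rightarrow 0
\]
for all other irreducible $\phi_1, \ldots, \phi_k$. Interchanging the contents of the intervals of $x_r$ and $y_r$ preserves the law of $\sigma$. In each of the two cases below, we average over all $2^m$ such interchanges.

Suppose first that some $\phi_j$ has dimension $d \geq 2$. For small $\eps$, place the $2m$ intervals consecutively inside the $j$'th block. Averaging gives
\[
\Phi_n \leq \E \norm{\prod_{r=1}^m B(x_r, y_r)}, \qquad B(x,y) = \frac{\phi_j(xy) + \phi_j(yx)}{2}.
\]
For independent Haar distributed $x, y$, the matrix $\E B^* B$ is a scalar by Schur's lemma. Since $\E \tr \phi_j(x^{-1} y^{-1} x y) = 1/d$, this scalar is $(1 + d^{-2})/2 \leq 5/8$. Bounding the operator norm by the Hilbert-Schmidt norm and using \eqref{Eq:Blocks}, we get $\limsup \Phi_n \leq \sqrt{d} \, (5/8)^{m/2}$.

Otherwise all the representations are one-dimensional, and $\psi = \phi_j \overline{\phi_\ell}$ is nontrivial for some $j, \ell$. Place the intervals of the $x_r$ in the $j$'th block and those of the $y_r$ in the $\ell$'th block. Averaging gives $\Phi_n \leq \E \prod_r \frac{1}{2} \abs{\psi(x_r) + \psi(y_r)}$. Under the Haar measure each factor has second moment $1/2$, so $\limsup \Phi_n \leq 2^{-m/2}$. In both cases, let $m \rightarrow \infty$.
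\end{proof}

\begin{proof}[Proof of Theorem~\ref{Thm:Compact}(b)]
Let $\phi$ be a finite-dimensional unitary representation of $G$ with no nonzero fixed vector, and $\phi'$ its differential. Denote
\[
Y_i = \phi'(A_{i,n}/n), \qquad Q_n = \sum_{i=1}^n Y_i^* Y_i,
\]
and let $q_n$ be the least eigenvalue of $Q_n$. We first show that
\begin{equation}
\label{Eq:Criterion}
\phi(\mu_n)^n \rightarrow 0 \quad \Longleftrightarrow \quad q_n \rightarrow \infty.
\end{equation}
By assumption, $\eps_n = \max_i \norm{Y_i} \rightarrow 0$ and $\norm{\sum_i Y_i} \leq C$ for some $C > 0$. The $Y_i$ are skew-adjoint, so by Taylor's formula,
\[
L_n = n (1 - \phi(\mu_n)) = - \sum_{i=1}^n Y_i + \frac{1}{2} Q_n + \sum_{i=1}^n Y_i^* D_i Y_i, \qquad \norm{D_i} \leq \frac{\eps_n}{6}.
\]
Suppose that $q_n \rightarrow \infty$. Let $z$ be an eigenvalue of $L_n$ with a unit eigenvector $v$, and $q = \ip{Q_n v}{v}$. Then $q_n \leq q \leq n \eps_n^2$ and $z = (1/2 + o(1)) q$. Hence $\abs{1 - z/n}^n \leq e^{-q_n/4}$ for large $n$, and \eqref{Eq:Radius} gives $\phi(\mu_n)^n \rightarrow 0$.

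Suppose instead that $q_n$ is bounded along a subsequence. With $K_n = Q_n/2 + 4C$,
\[
L_n + 4C = K_n^{1/2} (1 + E_n) K_n^{1/2}, \qquad \norm{E_n} \leq \frac{1}{4} + \frac{\eps_n}{3} \leq \frac{1}{3}
\]
for large $n$. So $\re \tr (L_n + 4C)^{-1} \geq \frac{1}{2} \tr K_n^{-1}$, which is bounded away from zero along the subsequence. Along it, $L_n$ therefore has a bounded eigenvalue, and $r(\phi(\mu_n))^n \not\rightarrow 0$. This proves \eqref{Eq:Criterion}.

In view of part (a), it remains to show that $R_n \rightarrow \infty$ if and only if $q_n \rightarrow \infty$ for every such $\phi$.

We claim that there is $c_\phi > 0$ such that each unit vector $v$ admits a proper subalgebra $\mathfrak{h}$ with
\begin{equation}
\label{Eq:Orbit}
\norm{\phi'(X) v} \geq c_\phi \dist(X, \mathfrak{h}) \qquad \text{for all } X \in \mathfrak{su}(d).
\end{equation}
On a single orbit $O$, we may take $\mathfrak{h} = \set{X : \phi'(X) v = 0}$, and the constant is uniform because the Hilbert-Schmidt norm is invariant under conjugation. On a small tubular neighborhood of $O$, the nearest point projection $p$ onto $O$ is equivariant and has a bounded differential. Differentiating $p(\phi(e^{uX}) v) = \phi(e^{uX}) p(v)$ at $u = 0$ shows that $\norm{\phi'(X) p(v)}$ is at most a constant multiple of $\norm{\phi'(X) v}$. So \eqref{Eq:Orbit} holds on this neighborhood, and the claim follows by compactness of the sphere. Consequently $q_n \geq c_\phi^2 R_n$.

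Conversely, suppose that $R_n$ is bounded along a subsequence, with minimizers $\mathfrak{h}_n$. We may replace the zero subalgebra with a line. Passing to a further subsequence, all $\mathfrak{h}_n$ have the same dimension $k$, where $0 < k < d^2 - 1$. Let $G$ act on $\bigwedge^k \mathfrak{su}(d)$ through the adjoint representation, and let $v_n$ be the exterior product of an orthonormal basis of $\mathfrak{h}_n$. It is annihilated by $\mathfrak{h}_n$, and so $\sum_i \norm{(A_{i,n}/n) \cdot v_n}^2 = O(R_n)$. Decomposable unit vectors form a compact set, which contains no fixed vector because $\mathfrak{su}(d)$ is simple. So the components of $v_n$ in the orthogonal complement of the fixed vectors are bounded away from zero. If $\phi$ is the complexification of this complement, then $q_n$ is bounded along the subsequence.
\end{proof}

\end{document}
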